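\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\tO}{\widetilde{O}}

\title{Conditional optimality of global Lanczos at high accuracy, and the cost of full-size moments on grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a sparse symmetric matrix of order $n$, running $m$ steps of global Lanczos on a block of $\ell$ vectors takes $O(n\ell m)$ operations. We ask whether an algorithm with full access to the entries can be polynomially faster, when the error must be below an arbitrary fixed power of $1/n$. Let $\ell=n^a$ and $m=n^b$, with $a\ge0$, $b>0$ and $a+b\le1$. We prove that a polynomial saving for a single such pair $(a,b)$ would give truly subquadratic algorithms for traces of analytic functions of matrices with a bounded number of nonzeros per row, and for directed cycles of any fixed length. Under the $k$-cycle hypothesis, the cost $n\ell m$ is therefore optimal up to a factor $n^{o(1)}$. This includes single-vector Lanczos and the action of $\exp(\mathrm{i}mA)$. For the identity starting block and a $3^d$-point stencil on a $d$-dimensional grid, where global Lanczos costs $O(nm^{d+1})$, we compute the same Chebyshev moments in time $n^{1+o(1)}m^{(d-1)(\omega-1)}$ when $d\ge2$ and $m\le n^{1/d}$. Under the hyperclique hypothesis, time $n^{1-o(1)}m^{d-1}$ is necessary, and computing all eigenvalues requires time $n^{2-1/d-o(1)}$. The two bounds for the moments coincide if the matrix multiplication exponent $\omega$ equals $2$.
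\end{abstract}

\noindent\textbf{Key words.} global Lanczos, trace estimation, matrix functions, nested dissection, fine-grained complexity

\smallskip
\noindent\textbf{MSC codes.} 65F60, 65F50, 65Y20, 68Q17

\section{Introduction}

We study the cost of evaluating
\[
\I[f,\B]:=\trace(\B^Tf(A)\B),
\]
where $A\in\R^{n\times n}$ is sparse and symmetric and $\B\in\R^{n\times\ell}$. The choice $\B=I_n$ gives log-determinants, entropies and the moments of the density of states~\cite{KPM}. Thin blocks appear in stochastic trace estimators and in probing~\cite{FSS}. The global Lanczos algorithm~\cite{BRRS} treats all these cases alike. After $m$ block products with $A$, it returns a tridiagonal matrix $T_m$ that determines $\I[p,\B]$ for every polynomial $p$ of degree less than $2m$.

Rinelli, Simunec, and Vermeiren~\cite{RSV} recently exploited explicit access to $A$ by running this process on $\B=I_n$ in sparse arithmetic. They stop when the fill-in becomes too large, and correct the result stochastically with further Lanczos runs on a thin block. Grids and discretized differential operators are among their main targets. Their method has two costs, the full-size run and the thin run, and one would like to know whether explicit access to $A$ can reduce either of them further.

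Most optimality results for Krylov methods count matrix-vector products; see Chewi et al.~\cite{Chewi} and Derezi\'nski, Epperly, and Meyer~\cite{DEM}. They do not answer this question, because a matrix with $\Delta$ nonzeros per row is determined by its products with $2\Delta$ columns of a Vandermonde matrix. Lower bounds that count inspected entries, such as those of Montanaro and Shao~\cite{MS} and the quantum no-fast-forwarding theorem~\cite{BACS}, cannot exceed the cost of reading $A$. For unrestricted algorithms, Musco, Netrapalli, Sidford, Ubaru, and Woodruff~\cite{MNSUW} reduced triangle detection to the accurate computation of spectral sums. Their argument isolates the third moment, so it does not measure the cost of many Lanczos steps.

Our first result concerns thin blocks. We show that Lanczos steps can replace probing vectors, one for one up to logarithmic factors. We border the matrix by a weakly coupled diagonal block whose entries are zeros of a Chebyshev polynomial. Indices attached to different zeros then do not interfere, even when they share a column of $\B$. As a result, a polynomial improvement of the cost $n\ell m$ at high accuracy would give subquadratic algorithms for traces regardless of fill-in (Theorem~\ref{thm:main}). Here $m$ may be any positive power of $n$, provided that $\ell m\le n$. Under the $k$-cycle hypothesis~\cite{Ancona}, no such improvement exists, even for matrices with four nonzeros per row (Corollary~\ref{cor:optimal}). The closest antecedent is Wiedemann's algorithm~\cite{Wiedemann}, which obtains a determinant from $2n$ exact terms of one Krylov sequence. Our reduction uses only $O(\log n)$ bits per number, and it also applies to sequences much shorter than $n$. Weak couplings are a familiar device in Hamiltonian complexity~\cite{KKR}.

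Our second result concerns $\B=I_n$ and $3^d$-point stencils on $d$-dimensional grids, with $d\ge2$ and $m\le n^{1/d}$. A combination of known techniques gives the Chebyshev moments to high accuracy in time $n^{1+o(1)}m^{(d-1)(\omega-1)}$ (Theorem~\ref{thm:upper}). In two and three dimensions this improves on the full-size run. We prove a lower bound $n^{1-o(1)}m^{d-1}$ under the hyperclique hypothesis~\cite{LVW}, which matches if $\omega=2$ (Theorem~\ref{thm:lower}). The main step is to store many independent problems in the same part of the grid, at different points of the spectrum. Under the same hypothesis, all eigenvalues of a nine-point stencil matrix require time $n^{3/2-o(1)}$ at high accuracy.

Both hypotheses are unproved. We therefore formulate the lower bounds as reductions, which hold whether or not the hypotheses do.

Section~\ref{sec:prelim} describes the cost model and two elementary tools. Section~\ref{sec:thin} treats thin blocks, and Section~\ref{sec:grids} treats the full-size problem on grids.

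\subsection{Notation}
We write $\|\cdot\|$ for the spectral norm and $\e_j$ for a canonical basis vector. The Chebyshev polynomials are denoted by $\chi_k$, so that $\chi_k(\cos\theta)=\cos k\theta$. The set $\Omega_\rho$ consists of the complex numbers at distance at most $\rho$ from $[-1,1]$. Logarithmic factors are hidden by $\tO(\cdot)$. The exponent of matrix multiplication satisfies $2\le\omega<2.372$~\cite{ADVXXZ}, and a recent preprint reports $\omega\le9/4$~\cite{OpenAI}.

\section{Global Lanczos and the cost model}\label{sec:prelim}

\subsection{Moments and the tridiagonal matrix}
Global Lanczos is the Lanczos process for the map $\X\mapsto A\X$ in the Frobenius inner product, started at $\B$. Its output satisfies $\|T_m\|\le\|A\|$ and
\begin{equation}\label{eq:gauss}
\I[p,\B]=\|\B\|_F^2\,\e_1^Tp(T_m)\e_1,\qquad \deg p\le2m-1;
\end{equation}
see~\cite{BRRS}. If the process terminates early, $T_m$ denotes the last tridiagonal matrix, and \eqref{eq:gauss} remains valid.

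\subsection{Cost model and reference problems}
Time is measured on a random access machine with words of logarithmic length. Algorithms may be randomized, with success probability at least $2/3$. When we make many calls to an algorithm, we repeat each one $O(\log n)$ times and take medians, so that all calls succeed with high probability.

A problem of order $n$ is solved \emph{at precision $C$} if the input numbers are multiples of $2^{-\lceil C\log_2n\rceil}$ and every output number has absolute error at most $n^{-C}$. It is solvable \emph{at high accuracy in time $O(t(n))$} if, for each fixed $C$, some algorithm solves it at precision $C$ in time $O(t(n))$. In particular, a lower bound at high accuracy applies to all methods whose cost depends polylogarithmically on the tolerance.

We reduce from two standard problems.
\begin{itemize}
\item A cycle of length $k$ in a directed graph with $s$ edges can be found in time $\tO(s^{2-1/\lceil k/2\rceil})$~\cite{AYZ97}. The \emph{$k$-cycle hypothesis}~\cite{Ancona} asserts that for each $\epsilon>0$ there is a $k$ for which time $O(s^{2-\epsilon})$ is impossible.
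\item An $r$-hyperclique in an $h$-uniform hypergraph is a set of $r$ vertices, any $h$ of which form a hyperedge. The \emph{hyperclique hypothesis}~\cite[Hypothesis~1.4]{LVW} asserts that, for $r>h\ge3$, detecting one among $\nu$ vertices requires time $\nu^{r-o(1)}$.
\end{itemize}

\subsection{Two elementary tools}
The first tool is the usual resolvent expansion.

\begin{lemma}\label{lem:pert}
Let $A_0$ and $E$ be symmetric with norm at most $1$, and let $R(z)=(zI-A_0)^{-1}$. Let $0<\rho\le1$, and let $g$ be analytic with $|g|\le\gamma$ on $\Omega_\rho$. Then, for $0\le\tau\le\rho/2$ and $L\ge0$,
\[
\Big\|g(A_0+\tau E)-\sum_{j=0}^L\tau^jG_j\Big\|\le\frac{4\gamma\,\tau^{L+1}}{\rho^{L+2}},
\qquad
G_j:=\frac1{2\pi\mathrm{i}}\int_{\partial\Omega_\rho}g\,R\,(ER)^j\,\mathrm{d}z .
\]
\end{lemma}
\begin{proof}
On $\partial\Omega_\rho$ we have $\|R\|\le1/\rho$, so the Neumann series can be inserted in Cauchy's formula. The contour has length $4+2\pi\rho$, which gives $\|G_j\|\le2\gamma\rho^{-j-1}$. It remains to sum a geometric tail of ratio at most $1/2$.
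\end{proof}

For $\rho=1/(4m^2)$, the set $\Omega_\rho$ lies within the Bernstein ellipse of parameter $1+1/m$. Indeed, $|z-1|+|z+1|\le2+2\rho\le2+1/(m(m+1))$ on $\Omega_\rho$. By Bernstein's inequality, a polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is thus bounded by $3$ on $\Omega_\rho$. The same bound holds for $\cos(mz)$. With $L=0$, the lemma shows that such functions amplify errors in the matrix by a factor $O(m^4)$. This justifies all the roundings of input matrices below.

For $L\ge3$, a graph is \emph{$L$-layered} if its vertices are divided into layers $0,\dots,L-1$ and each edge joins two layers that are consecutive modulo $L$. A \emph{transversal cycle} has one vertex in each layer. Given a symmetric matrix $S$ supported on the edges, let $S^-$ be obtained by reversing the signs of the entries between layers $L-1$ and $0$.

\begin{lemma}\label{lem:twist}
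We have $\trace(S^j)=\trace((S^-)^j)$ for $j<L$, and
\[
\trace(S^L)-\trace((S^-)^L)=4L\sum_{\mathcal C}\ \prod_{\{u,v\}\in\mathcal C}S_{uv},
\]
where $\mathcal C$ ranges over the transversal cycles.
\end{lemma}
\begin{proof}
The weight of a closed walk changes sign exactly when the walk winds an odd number of times around the layers. This takes at least $L$ steps. With exactly $L$ steps, the walk follows a transversal cycle, from one of $L$ starting points and in one of two directions.
\end{proof}

\section{Replacing probing vectors by Lanczos steps}\label{sec:thin}

In this section $f$ denotes either $\chi_m(x)$ or $\cos(mx)$. In both cases $|f|\le1$ on $[-1,1]$, consecutive zeros are at most $\pi/m$ apart, and $|f'|\ge m$ at each zero.

\subsection{A bordered matrix}
A probing vector mixes the diagonal entries on its support with the off-diagonal entries between them. The next proposition removes the off-diagonal entries without any assumption on their decay.

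Let $S\in\R^{n\times n}$ be symmetric with $\|S\|\le1/8$. Let $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, where each $\lambda_u$ is a zero of $f$ in $[1/2,3/4]$. Take a set $U\subset\{1,\dots,n\}$ and a map $\kappa:U\to\{1,\dots,\ell\}$ such that the pairs $(\kappa(u),\lambda_u)$, $u\in U$, are distinct. For weights $|\xi_u|\le\xi$ and an integer $K\ge1$, define
\[
A=\begin{bmatrix}S&\tau I\\ \tau I&\Lambda\end{bmatrix},\qquad
\X=\sum_{u\in U}\frac{\xi_u}{\lambda_u^Kf'(\lambda_u)}\,\e_{n+u}\e_{\kappa(u)}^T,\qquad
\Y=\sum_{u\in U}\e_{n+u}\e_{\kappa(u)}^T .
\]

\begin{proposition}\label{prop:border}
If $0<\tau\le1/(8m^2)$, then
\[
\Big|\frac{\trace(\X^TA^Kf(A)\Y)}{\tau^2}-\sum_{u\in U}\xi_u\big[(\lambda_uI-S)^{-1}\big]_{uu}\Big|
\le\xi n^2\big(8\cdot4^{-K}+3072\cdot4^Km^8\tau\big).
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:pert} with $A_0=\diag(S,\Lambda)$, $g(z)=z^Kf(z)$, $\rho=1/(4m^2)$, $\gamma=3\cdot2^K$ and $L=2$. The trace is a combination of the entries of $g(A)$ in positions $(n+u,n+v)$ with $\kappa(u)=\kappa(v)$. There are at most $n^2$ of them, and their coefficients have modulus at most $2^K\xi$. The remainder in the lemma therefore gives the second term of the bound.

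The lower right block of $G_0$ is $g(\Lambda)=0$, and that of $G_1$ is also zero. The entry $(n+u,n+v)$ of $G_2$ is
\[
\frac1{2\pi\mathrm{i}}\int_{\partial\Omega_\rho}\frac{g(z)\,[(zI-S)^{-1}]_{uv}}{(z-\lambda_u)(z-\lambda_v)}\,\mathrm{d}z .
\]
The residues at the eigenvalues of $S$ add up to $[g(S)(S-\lambda_uI)^{-1}(S-\lambda_vI)^{-1}]_{uv}$. This has modulus at most $8^{-K}(8/3)^2<8^{1-K}$, which gives the first term of the bound.

If $u\ne v$ and $\kappa(u)=\kappa(v)$, then $\lambda_u$ and $\lambda_v$ are distinct zeros of $g$, so there are no other poles. If $u=v$, there is a simple pole at $\lambda_u$ with residue $\lambda_u^Kf'(\lambda_u)[(\lambda_uI-S)^{-1}]_{uu}$. These residues produce the sum in the statement.
\end{proof}

With $\Z=A^K\X$, the trace in Proposition~\ref{prop:border} is obtained by polarization:
\begin{equation}\label{eq:polar}
4\trace(\X^TA^Kf(A)\Y)=\I[f,\Z+\Y]-\I[f,\Z-\Y].
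\end{equation}

\subsection{The reduction}
Fix $a\ge0$ and $b>0$ with $a+b\le1$. A \emph{block instance} of order $n$ consists of a symmetric matrix $A$ with $\|A\|\le1$ and a block $\B\in[-1,1]^{n\times\ell}$. Its parameters are $\ell=\lfloor n^a\rfloor$ and $m=\lfloor n^b\rfloor$.

\begin{theorem}\label{thm:main}
Fix $\Delta\ge1$, $0<\epsilon\le b$, and one of the two choices of $f$. Suppose that $\I[f,\B]$ can be computed at high accuracy in time $O(n^{1-\epsilon}\ell m)$ for block instances with at most $\Delta+1$ nonzeros per row of $A$.

Then the following holds for every fixed $c\ge1$. Given a symmetric $S_0\in\R^{n\times n}$ with $\|S_0\|\le1$, at most $\Delta$ nonzeros per row and entries of $O(\log n)$ bits, the moments $\trace(S_0^k)$, $k\le c\log_2n$, can be computed with error $n^{-c}$ in time $\tO(n^{2-\epsilon})$.
\end{theorem}

\begin{proof}
We use block instances of order $2n$, with the corresponding $\ell$ and $m$, and we may assume that $n$ is large. It suffices to treat one value of $k$. Set $S=2^{-10}S_0$ and $J=\lceil(11c+2)\log_2n\rceil$.

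\emph{Choice of the zeros.} Each of the intervals
\[
\mathcal J_j=\Big[\frac12+\frac{2j-2}{8J},\ \frac12+\frac{2j-1}{8J}\Big]\subset\Big[\frac12,\frac34\Big],\qquad j=1,\dots,J,
\]
contains at least $\mu=\lfloor m/(8\pi J)\rfloor\ge1$ zeros of $f$. Divide $\{1,\dots,n\}$ into $\lceil n/(\ell\mu)\rceil$ groups of size at most $\ell\mu$. Since $\ell m\le2n$, there are $\tO(n/(\ell m))$ groups. Within each group, give the indices distinct labels $(\kappa(u),i(u))\in\{1,\dots,\ell\}\times\{1,\dots,\mu\}$. Let $\lambda_{u,j}$ be the $i(u)$-th zero of $f$ in $\mathcal J_j$.

\emph{From resolvents to moments.} Fix $u$ and put $t_j=1/\lambda_{u,j}$. Then $0<t_j\le2$ and $|t_i-t_j|\ge|i-j|/(8J)$. Let $\beta_{u,j}$ be the coefficient of $t^k$ in the $j$-th Lagrange basis polynomial for the nodes $t_1,\dots,t_J$. We have
\[
\sum_{j=1}^J|\beta_{u,j}|\le\sum_{j=1}^J\frac{3^{J-1}(8J)^{J-1}}{(j-1)!\,(J-j)!}=\frac{(48J)^{J-1}}{(J-1)!}\le(48\mathrm e)^J\le2^{8J}.
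\]
Consider
\[
\varphi_u(t)=[(I-tS)^{-1}]_{uu}=\sum_{i\ge0}2^{-10i}\,[S_0^i]_{uu}\,t^i .
\]
For $|t|\le2$, this function differs by at most $2\cdot2^{-9J}$ from its Taylor polynomial of degree $J-1$, which interpolation reproduces exactly. Hence $\sum_j\beta_{u,j}\varphi_u(t_j)$ is within $2\cdot2^{-J}$ of $2^{-10k}[S_0^k]_{uu}$. Setting $\xi_{u,j}=2^{10k}\lambda_{u,j}\beta_{u,j}$ and summing over $u$, we obtain
\begin{equation}\label{eq:moment}
\Big|\trace(S_0^k)-\sum_{j=1}^J\sum_{u=1}^n\xi_{u,j}\big[(\lambda_{u,j}I-S)^{-1}\big]_{uu}\Big|\le2n\,2^{10k-J}\le2n^{-c-1}.
\end{equation}
The weights are bounded by $n^{O(1)}$, and each can be computed to $O(\log n)$ bits in polylogarithmic time.

\emph{Evaluation.} For each group $U$ and each $j$, apply Proposition~\ref{prop:border} with $\lambda_u=\lambda_{u,j}$ and $\xi_u=\xi_{u,j}$. Choose first $K=O(\log n)$ and then $\tau=n^{-O(1)}$ so that its error bound is below $n^{-c-2}$. The matrix $A$ has norm at most $7/8$ and at most $\Delta+1$ nonzeros per row. The block $\Z$ has entries of size $n^{O(1)}$, and it is computed to any fixed polynomial accuracy in time $\tO(n\ell)$.

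We scale $\Z\pm\Y$ into $[-1,1]^{2n\times\ell}$, round the data, and evaluate \eqref{eq:polar} with the assumed algorithm at precision $C$. Rounding and output errors are amplified by a power of $n$ that does not depend on $C$. For a large enough $C$, they contribute at most $n^{-c-2}$. There are at most $nJ$ pairs $(U,j)$, so by \eqref{eq:moment} the total error is at most $(2J+2)n^{-c-1}\le n^{-c}$. The time is
\[
\tO\Big(\frac{n}{\ell m}\,\big(n\ell+n^{1-\epsilon}\ell m\big)\Big)=\tO(n^{2-b}+n^{2-\epsilon})=\tO(n^{2-\epsilon}).\qedhere
\]
\end{proof}

\begin{remark}
Let $\phi$ be a fixed function that is analytic near $[-1,1]$ and can be evaluated in time polynomial in the number of digits. Its Chebyshev interpolant of degree $O(\log n)$ attains any fixed polynomial accuracy~\cite[Theorem~8.2]{Trefethen}, and has monomial coefficients of size $n^{O(1)}$. The conclusion of Theorem~\ref{thm:main} thus extends to $\trace(\phi(S_0))$, whatever the fill-in. One example is the log-determinant of a positive definite matrix with bounded condition number.
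\end{remark}

\subsection{Optimality of global Lanczos}
We can now state the lower bound.

\begin{corollary}\label{cor:optimal}
Assume the $k$-cycle hypothesis. Let $a\ge0$, $b>0$, $a+b\le1$ and $\epsilon>0$. For block instances with at most four nonzeros per row of $A$, none of the following can be computed at high accuracy in time $O(n^{1-\epsilon}\ell m)$:
\begin{enumerate}
\item[(i)] the number $\trace(\B^T\chi_m(A)\B)$, or the number $\trace(\B^T\cos(mA)\B)$;
\item[(ii)] the block $\chi_m(A)\B$, or the block $\exp(\mathrm{i}mA)\B$;
\item[(iii)] the global Lanczos matrix $T_m$.
\end{enumerate}
\end{corollary}

\begin{proof}
We are free to decrease $\epsilon$, so let $\epsilon\le b$. Suppose that a quantity in (i) can be computed in the stated time, and consider a directed graph with $s$ edges and no isolated vertices. Following~\cite{AYZ95}, put each vertex in a random layer modulo $k$ and keep only the edges that lead to the next layer. A given $k$-cycle survives with probability at least $k^{-k}$. It therefore suffices to detect a transversal cycle in a $k$-layered graph.

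Replace each vertex by two rooted trees whose roots are joined by an edge. The first tree has one leaf for each incoming edge, and the second has one for each outgoing edge. Every node has at most two children, and all these leaves are at depth $q=\lceil\log_2s\rceil$. The new graph has $O(s\log s)$ vertices, degree at most $3$ and $L=k(2q+2)$ layers. The number of transversal cycles is unchanged.

Let $S_0$ be its adjacency matrix divided by $4$. By Lemma~\ref{lem:twist}, $\trace(S_0^L)-\trace((S_0^-)^L)$ is zero if there is no transversal cycle, and at least $4^{-L}=s^{-O(k)}$ otherwise. Theorem~\ref{thm:main}, with $\Delta=3$ and $c=O(k)$, distinguishes these cases in time $\tO(s^{2-\epsilon})$. Since $\epsilon$ does not depend on $k$, this contradicts the hypothesis.

The blocks in (ii) give the numbers in (i) in time $\tO(n\ell)$. For (iii), formula \eqref{eq:gauss} and the Chebyshev recurrence give $\I[\chi_m,\B]$ from $T_m$ in time $\tO(m^2)$. Errors are amplified only polynomially, by Lemma~\ref{lem:pert}. If $b<1$, this extra time is within the bound once $\epsilon<1-b$. If $b=1$, then $a=0$, and we pass to the leading submatrix of $T_m$ of order $\lfloor n^{1-\epsilon/2}\rfloor$. This reduces the claim to the case $b=1-\epsilon/2$, with saving $\epsilon/2$.
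\end{proof}

Global Lanczos performs $O(n\ell m)$ arithmetic operations. Chebyshev expansions of degree $O(m+\log n)$ compute (i) and (ii) at high accuracy in time $\tO(n\ell m)$. Thus the exponent in Corollary~\ref{cor:optimal} is the one attained by the standard methods.

\section{The full-size problem on grids}\label{sec:grids}

Fix $d\ge2$ and $0<b\le1/d$, and let $n=N^d$ and $m=\lfloor n^b\rfloor$. A \emph{stencil matrix} is a symmetric matrix indexed by $\{1,\dots,N\}^d$ whose entry $(u,v)$ vanishes whenever $\|u-v\|_\infty>1$. The coefficients may vary from point to point. We consider two problems.
\begin{enumerate}
\item[(M)] Given a stencil matrix with $\|A\|\le1$ and an integer $0\le k\le m$, compute $\trace(\chi_k(A))$.
\item[(D)] Given a stencil matrix with spectrum in $[m^{-2},2]$, compute its log-determinant.
\end{enumerate}
The $k$-th basis matrix of full-size global Lanczos generically has about $nk^d$ nonzeros, so $m$ steps cost $O(nm^{d+1})$ operations.

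\subsection{An algorithm}
We combine inclusion--exclusion over boxes, as in the finite lattice method~\cite{dNE}, with nested dissection~\cite{George,LRT}. Related ideas underlie selected inversion~\cite{LLYCE} and its incomplete variant~\cite{Etter}. We give the argument in finite precision, so that the upper and lower bounds refer to the same model.

\begin{lemma}\label{lem:det}
Let $M$ be a complex stencil matrix on a box of the grid with sides at most $s$. Suppose that $\|M\|\le n^{O(1)}$ and that, for some $|\alpha|=1$, the Hermitian part of $\alpha M$ is at least $\rho I$ with $\rho=n^{-O(1)}$. Then, for fixed $c$, $\det M$ can be computed with relative error $n^{-c}$ in time $n^{o(1)}s^{(d-1)\omega}$.
\end{lemma}
\begin{proof}
At depth $i$, nested dissection performs $O(2^{di})$ block eliminations, on dense matrices of order $O((s/2^i)^{d-1})$. The determinant is the product of the determinants of the pivot blocks. We compute these by further block eliminations, halving the order each time.

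Every pivot block is a Schur complement $F$ of a principal submatrix of $M$. For each vector $y$ there is an extension $v$ with $y^*Fy=v^*Mv$. Hence the Hermitian part of $\alpha F$ is at least $\rho I$, and we get $\|F^{-1}\|\le1/\rho$ and $\|F\|\le\|M\|+\|M\|^2/\rho$. The Newton--Schulz iteration started at $F^*/\|F\|_F^2$ then inverts $F$ to any fixed polynomial accuracy. It uses $O(\log n)$ products of matrices with $O(\log n)$-bit entries. A block elimination of order $t$ can thus be done with error $\delta=n^{-O(1)}$ in time $n^{o(1)}t^\omega$.

Such an error is equivalent to a perturbation of the trailing block before the elimination. There are $O(n)$ eliminations, so all computed blocks come from matrices within $O(n\delta)$ of $M$. For small $\delta$, the bounds above persist with $\rho/2$ in place of $\rho$, and each elimination changes the determinant by a factor $1+n^{O(1)}\delta$. Finally, $(d-1)\omega\ge d$, so each of the $O(\log s)$ depths costs $n^{o(1)}s^{(d-1)\omega}$.
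\end{proof}

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$, all the moments $\trace(\chi_k(A))$, $k\le2m$, of a stencil matrix with $\|A\|\le1$ can be computed at high accuracy in time $O(n^{1+\epsilon}m^{(d-1)(\omega-1)})$. Problem \emph{(D)} can be solved at high accuracy in time $O(n^{1+\epsilon}m^{(d-1)\omega-d})$.
\end{theorem}
\begin{proof}
For $s\le N$, let $\mathcal K_i=\{is+1,\dots,(i+1)s\}$, $i\in\mathbb Z$. Every nonempty set $Z$ of integers with diameter at most $s$ satisfies
\[
\sum_i\mathbf 1[Z\subset\mathcal K_i\cup\mathcal K_{i+1}]-\sum_i\mathbf 1[Z\subset\mathcal K_i]=1 .
\]
A closed walk of length at most $2s$ has diameter at most $s$ in each coordinate. Multiplying the $d$ identities and summing over closed walks gives
\begin{equation}\label{eq:boxes}
\trace(p(A))=\sum_{\mathcal B}\pm\trace(p(A_{\mathcal B})),\qquad\deg p\le2s .
\end{equation}
Here $A_{\mathcal B}$ is the principal submatrix on a box $\mathcal B$ with sides at most $2s$. There are $O(n/s^d)$ nonempty boxes, and each point lies in $3^d$ of them.

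For the moments take $s=m$. With $\zeta=(z+z^{-1})/2$ and $0<|z|<1$,
\[
\frac{1-z^2}{2z}\trace\big((\zeta I-A_{\mathcal B})^{-1}\big)=\trace(I)+2\sum_{k\ge1}z^k\trace(\chi_k(A_{\mathcal B})).
\]
The coefficients are bounded by $2n$. A discrete Fourier transform of the values at $O(m\log n)$ points of the circle $|z|=1-1/m$ therefore gives those with $k\le2m$ to any fixed polynomial accuracy.

At these points, $\zeta$ has distance at least $1/(4m^2)$ from the convex set $[-1,1]$. So Lemma~\ref{lem:det} applies to $\zeta I-A_{\mathcal B}$, and also to $(\zeta+\delta)I-A_{\mathcal B}$ for small $\delta=n^{-O(1)}$. The quotient of the two determinants is $1+\delta\trace((\zeta I-A_{\mathcal B})^{-1})+O(\delta^2n^2m^4)$, which yields the required trace. In total we compute $\tO(nm^{1-d})$ determinants, each in time $n^{o(1)}m^{(d-1)\omega}$.

For (D), a polynomial of degree $2s=O(m\log n)$ approximates the logarithm on $[m^{-2},2]$ to any fixed polynomial accuracy~\cite[Theorem~8.2]{Trefethen}. This interval contains the spectra of all principal submatrices. Hence \eqref{eq:boxes} reduces the problem to $O(n/s^d)$ determinants, to which we apply Lemma~\ref{lem:det}. If $s>N$, we apply the lemma to the whole grid instead.
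\end{proof}

The same proof works with $3$ in place of $\omega$ when matrices are multiplied in the classical way. For $d=2$, this already lowers the cost of the moments from $nm^3$ to $n^{1+o(1)}m^2$.

\subsection{Layered graphs with a common support}
The lower bound needs many small cycle problems that differ only in which edges of one graph are present. Lincoln, Vassilevska Williams, and Williams~\cite{LVW} encode hypercliques as cycles through tuples of vertices. We shorten the tuples with the construction of Behrend~\cite{Behrend} and Ruzsa and Szemer\'edi~\cite{RS}. Its version for longer cycles appears in~\cite{Alon}, and a tensor analogue appears in~\cite{VC}.

\begin{lemma}\label{lem:family}
Fix $r\ge r_0>h\ge3$. There is an even $L$ with the following property. Given an $h$-uniform hypergraph on a set $V$ of $\nu$ vertices, there is an $L$-layered graph $H$ with $\nu^{r_0/2+o(1)}$ vertices and degree at most $2\nu^h$. It has subgraphs $H_y$, $y\in V^{r-r_0}$, such that an $r$-hyperclique exists if and only if some $H_y$ has a transversal cycle. Each of these graphs can be built in time $\nu^{r_0/2+h+o(1)}$.
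\end{lemma}
\begin{proof}
Let $J=\binom{r_0-1}{h-1}\ge3$. We first build a $J$-layered graph $\Gamma$. Put $D=\lceil\sqrt{\log\nu}\,\rceil+1$, and let $q$ be the least integer with $q^{2D-2}\ge D\nu$. Some sphere $\Sigma$ centred at the origin contains at least $q^{D-2}/D$ points of $\{0,\dots,q-1\}^D$. We can therefore assign to the vertices $v\in V$ distinct pairs $(\alpha_v,\beta_v)$ of points of this cube, with $\beta_v\in\Sigma$.

Each layer of $\Gamma$ is a copy of $\{0,\dots,Jq-1\}^D$, which has $\nu^{1/2+o(1)}$ elements. For each $v$, add the cycle whose vertex in layer $i$ is $\alpha_v+i\beta_v$, and label its edges by $v$. The endpoints of an edge determine its label.

Suppose that a transversal cycle has labels $v_1,\dots,v_J$, where the last edge returns to layer $0$. Then $\beta_{v_1}+\dots+\beta_{v_{J-1}}=(J-1)\beta_{v_J}$. By strict convexity of the ball, all the $\beta_{v_i}$ are equal, and then so are all the $\alpha_{v_i}$. Thus the $\nu$ cycles we added are the only transversal cycles of $\Gamma$.

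Next, list the $h$-element subsets of $\{1,\dots,r_0\}$ as $Z_1,\dots,Z_L$, appending the empty set if this is needed to make $L$ even. Each index belongs to exactly $J$ of them. Layer $t$ of $H$ consists of the $r_0$-tuples whose $i$-th component lies in layer $\#\{t'\le t:i\in Z_{t'}\}\bmod J$ of $\Gamma$. An edge from layer $t-1$ to layer $t\bmod L$ advances each component $i\in Z_t$ along an edge of $\Gamma$, and leaves the others fixed. It carries the labels $(v_i)_{i\in Z_t}$ of those edges. The bounds on size and degree follow.

Along a transversal cycle of $H$, each component follows a transversal cycle of $\Gamma$, so its label is constant. The transversal cycles of $H$ thus correspond to the tuples $(v_1,\dots,v_{r_0})\in V^{r_0}$. Keep an edge in $H_y$ if any $h$ entries of the list formed by its labels and by $y$ constitute a hyperedge. A cycle survives exactly when $(v_1,\dots,v_{r_0},y)$ is a hyperclique. Each edge is tested with a constant number of table lookups.
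\end{proof}

\subsection{Storing many graphs in one box}\label{sec:wires}
We represent each vertex of $H$ by a path in the grid, which we call a \emph{wire}. Different eigenvectors of the path will see different subgraphs $H_y$.

Let $Q=KP$ for positive integers $K$ and $P\ge2$. Let $W$ be the tridiagonal matrix of order $Q-1$ with zero diagonal and off-diagonal entries $1/2$. Given symmetric matrices $E_1,\dots,E_{Q-1}$ of equal order with $\|E_j\|\le1$, set
\begin{equation}\label{eq:wires}
A=W\otimes I+\tau E,\qquad E=\diag(E_1,\dots,E_{Q-1}).
\end{equation}
For even $L$, define the polynomial $p$ by
\[
p(\cos\theta)=\sin^L(Q\theta)\cdot\frac1K\sum_{i=0}^{K-1}\cos(2iP\theta).
\]
It is bounded by $1$ on $[-1,1]$. It is an explicit combination of the polynomials $\chi_{iP}$, $0\le i\le(L+2)K$, with coefficients of modulus at most $2$.

\begin{proposition}\label{prop:wires}
Fix an even $L\ge2$, and let $A$ in \eqref{eq:wires} have order at most $n$. For $0\le\tau\le1/(8(L+2)^2Q^2)$,
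\[
\trace(p(A))=(2\tau)^L\sum_{y=1}^{P-1}\frac{\trace(F_y^L)}{\sin^L(\pi y/P)}+O\big(nQ^{2L+4}\tau^{L+1}\big),
\quad F_y:=\sum_{j=1}^{Q-1}\sin^2\Big(\frac{\pi jy}P\Big)E_j .
\]
\end{proposition}
\begin{proof}
The eigenvalues of $W$ are $\lambda_t=\cos\theta_t$, where $\theta_t=\pi t/Q$ and $1\le t<Q$. The unit eigenvectors have entries $\sqrt{2/Q}\,\sin(j\theta_t)$. At $\theta_t$, the average in the definition of $p$ equals $1$ if $K$ divides $t$, and $0$ otherwise. So, as $z\to\lambda_t$, the quotient $p(z)/(z-\lambda_t)^L$ tends to $(Q/\sin\theta_t)^L$ in the first case and to $0$ in the second.

Apply Lemma~\ref{lem:pert} with $A_0=W\otimes I$ and $\rho=1/(4(L+2)^2Q^2)$. The poles of $R(ER)^j$ have order at most $j+1$, so $G_j=0$ for $j<L$. For $j=L$, only simple poles remain, at the $\lambda_t$ with $t=Ky$. If $\Pi_t$ is the spectral projector of $A_0$ at $\lambda_t$, the residue has trace
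\[
\Big(\frac Q{\sin\theta_t}\Big)^L\trace\big((\Pi_tE\Pi_t)^L\big).
\]
The compression of $E$ to the range of $\Pi_t$ is $(2/Q)F_y$, and the formula follows.
\end{proof}

The matrices $F_y$ can be prescribed independently. Let $D<P/2$, and let $S_1,\dots,S_D$ be symmetric matrices with entries in $[-1,1]$, all supported on the same matching. On a \emph{window} of $P$ consecutive indices $j$, put
\begin{equation}\label{eq:window}
E_j=-\frac2P\sum_{y=1}^D\cos\Big(\frac{2\pi jy}P\Big)S_y .
\end{equation}
Then $\|E_j\|\le1$. We have $2\sin^2\theta=1-\cos2\theta$, and the cosines are orthogonal over a full period. Hence this window contributes $S_y/2$ to both $F_y$ and $F_{P-y}$ for $1\le y\le D$, and nothing to the other $F_y$.

It remains to place the wires in the grid.

\begin{lemma}\label{lem:layout}
Let $w\ge2$ be a power of two and let $P=4w$. Let $H$ have $w^{d-1}$ vertices and degree at most $\Delta$. For some $K=O(\Delta\log^2w)$, one can split the edges of $H$ into matchings and assign disjoint windows to them so that the following holds.

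There is a numbering of the indices by the box $\{1,\dots,Q-1\}\times\{1,\dots,w\}^{d-1}$ under which \eqref{eq:wires} is a stencil matrix, provided that each $E_j$ is supported on the matching of its window and vanishes outside the windows. The construction takes time $\tO(Qw^{d-1})$.
\end{lemma}
\begin{proof}
We place the index $(j,u)$ at the point $(j,\pi_j(u))$, where $\pi_j$ is a bijection from the vertices to the cross-section. The matrix $W\otimes I$ respects the stencil if $\pi_{j+1}$ arises from $\pi_j$ by disjoint swaps of neighbouring positions.

Any bijection can be reached from any other in $O(w\log^2w)$ such rounds. Indeed, Batcher's bitonic network~\cite{Batcher} sorts the cross-section in $O(\log^2w)$ stages. Each stage exchanges positions that differ in one fixed binary digit, so it permutes the lines parallel to one axis within themselves. Odd--even transposition sort realizes these permutations in $w$ rounds~\cite[Section~5.3.4]{Knuth}.

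Greedy colouring splits the edges into fewer than $2\Delta$ matchings. For each of them in turn, move to a bijection in which matched vertices are consecutive along a Hamiltonian path of the cross-section, and keep it for $P$ indices. These indices form the window of the matching. In total we use $O(\Delta P\log^2w)$ indices.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<b\le1/d$ and $0<\epsilon\le b$. Suppose that, at high accuracy, either
\begin{enumerate}
\item[(i)] problem \emph{(M)} can be solved in time $O(n^{1-\epsilon}m^{d-1})$, or
\item[(ii)] $d\ge3$ and problem \emph{(D)} can be solved in time $O(n^{1-\epsilon}m^{d-2})$.
\end{enumerate}
Then, for every $h\ge3$ and all sufficiently large $r$, an $r$-hyperclique in an $h$-uniform hypergraph with $\nu$ vertices can be detected in time $O(\nu^{(1-\epsilon/4)r})$. In particular, the hyperclique hypothesis excludes both \emph{(i)} and \emph{(ii)}.
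\end{theorem}

\begin{proof}
\emph{Parameters.} Put $g=d-1$ in case (i) and $g=d-2$ in case (ii). Let $\eta>0$ be a small constant, to be chosen in terms of $b$, $d$ and $\epsilon$. Define
\[
x=\nu^{r/(1+bg)},\qquad r_0=\Big\lfloor\frac{2b(d-1)r}{1+bg}\Big\rfloor .
\]
Since $bd\le1$, we have $r_0\le r$. Take $r$ so large that $r_0>h$ and $2\nu^h\le x^\eta$. Below, $o(1)$ refers to $\nu\to\infty$.

Lemma~\ref{lem:family} gives a graph $H$ with at most $x^{b(d-1)+o(1)}$ vertices and degree at most $x^\eta$. The number of subgraphs $H_y$ is $\nu^{r-r_0}\le x^{1+bg-2b(d-1)+\eta}$. Let $w$ be the least power of two such that $w\ge x^b$ and $H$ has at most $w^{d-1}$ vertices. Then $w=x^{b+o(1)}$. Add isolated vertices to $H$ and apply Lemma~\ref{lem:layout}. This gives $K\le x^{\eta+o(1)}$ and $Q\le x^{b+\eta+o(1)}$.

Each box will hold $w$ subgraphs in case (i), and one subgraph in case (ii). In both cases, $\lceil x^{1-bd+\eta}\rceil$ boxes suffice. Let $N=\lceil x^{(1+3\eta/b)/d}\rceil$. Since $1/b\ge d$, for large $\nu$ we have
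\[
m\ge\lfloor x^{b+3\eta}\rfloor\ge(L+2)Q,\qquad \lfloor N/Q\rfloor^d\ge x^{1-bd+2d\eta-o(1)} .
\]
So all boxes fit disjointly in the grid, and $\deg p\le m$. Let $A$ have the form \eqref{eq:wires} on each box and be zero elsewhere. Let $A^-$ be obtained by reversing the signs of the couplings between wires of layers $L-1$ and $0$. As $\|W\|=\cos(\pi/Q)\le1-2Q^{-2}$, both matrices have norm at most $1-\frac32Q^{-2}$ when $\tau\le\frac12Q^{-2}$.

\emph{Case (i).} Number the subgraphs in a box by $y=1,\dots,w$, adding empty ones if necessary. In each window use \eqref{eq:window} with $D=w$, where $S_y$ is the adjacency matrix of the $y$-th subgraph restricted to the matching. Then $2F_y=2F_{P-y}$ is the adjacency matrix of that subgraph, and the other $F_y$ vanish. Let $c_y$ be its number of transversal cycles. Proposition~\ref{prop:wires} and Lemma~\ref{lem:twist} give
\[
\trace(p(A))-\trace(p(A^-))=8L\tau^L\sum_{\text{boxes}}\ \sum_{y=1}^w\frac{c_y}{\sin^L(\pi y/P)}+O\big(nQ^{2L+4}\tau^{L+1}\big).
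\]
The main term is zero if there is no hyperclique, and at least $8L\tau^L$ otherwise. Choose $\tau=n^{-O(1)}$ so that the remainder is below $\tau^L$. Then $O(K)$ calls to (M), at a large enough fixed precision, decide between the two cases.

\emph{Case (ii).} For each edge $\{u,v\}$ of the subgraph in a box, set $(E_j)_{uv}=(E_j)_{vu}=1$ at the first index $j$ of the corresponding window. All other entries are zero. The spectra of $I-A$ and $I-A^-$ lie in $[m^{-2},2]$, also after sufficiently fine rounding. On one box, with $G=(I-W)^{-1}\otimes I$,
\[
\log\det(I-A)=-\log\det G-\sum_{j\ge1}\frac{\tau^j}j\trace\big((GE)^j\big).
\]
Here $\|G\|\le Q^2/2$, and $[(I-W)^{-1}]_{ij}=2i(Q-j)/Q\ge2/Q$ for $i\le j$. The trace of $(GE)^j$ is a sum over the closed walks of length $j$ in the subgraph. Each walk is weighted by a product of $j$ entries of $(I-W)^{-1}$.

As in Lemma~\ref{lem:twist}, the terms with $j<L$ cancel in the difference $\log\det(I-A^-)-\log\det(I-A)$. In the term $j=L$, only transversal cycles remain, and each contributes at least $4\tau^L(2/Q)^L$. The higher terms add up to $O(n(\tau Q^2)^{L+1})$. For a suitable $\tau=n^{-O(1)}$, two calls to (D) thus decide whether a hyperclique exists.

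\emph{Time.} The subgraphs and the layout are built in time $x^{1+O(\eta)}$. So are the couplings \eqref{eq:window}, using one fast Fourier transform of length $P$ per edge and box. We make at most $x^{\eta+o(1)}$ calls, on matrices of order $n=O(x^{1+3\eta/b})$. The total time is $x^{1+bg-\epsilon+O(\eta)}$, where the constant in $O(\eta)$ depends only on $b$ and $d$. For small $\eta$, this is $O(x^{1+bg-\epsilon/2})$. Since $1+bg\le2$, it is $O(\nu^{(1-\epsilon/4)r})$.
\end{proof}

If $\omega=2$, the exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} agree for both problems. For $d=3$ and $b=1/3$, case (ii) gives the conditional bound $n^{4/3-o(1)}$ for log-determinants. Case (i) has the following consequences.

\begin{corollary}\label{cor:eig}
Assume the hyperclique hypothesis, and let $d\ge2$, $0<b\le1/d$ and $\epsilon>0$. For stencil matrices with $\|A\|\le1$, at high accuracy, the full-size matrix $T_m$ cannot be computed in time $O(n^{1-\epsilon}m^{d-1})$, and the list of all eigenvalues cannot be computed in time $O(n^{2-1/d-\epsilon})$.
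\end{corollary}
\begin{proof}
By \eqref{eq:gauss} and Lemma~\ref{lem:pert}, $T_m$ solves (M) in additional time $\tO(m^2)\le\tO(n)$, with a polynomial loss of accuracy. Since $|\chi_k'|\le k^2$ on $[-1,1]$, the eigenvalues do the same for $b=1/d$. Now apply Theorem~\ref{thm:lower}, decreasing $\epsilon$ if necessary.
\end{proof}

\subsection{The classical cost in two dimensions}
With classical matrix multiplication, Theorem~\ref{thm:upper} gives time $n^{1+o(1)}m^2$ in the plane. Our last reduction shows that a smaller exponent of $m$, at $m=\sqrt n$, would beat exhaustive search for $4$-cliques by a polynomial factor. The standard way to achieve this is fast matrix multiplication~\cite{NP}.

\begin{proposition}\label{prop:clique}
Let $d=2$, $b=1/2$ and $g\ge1$. If \emph{(M)} can be solved at high accuracy in time $O(nm^g)$, then a $4$-clique in a graph with $\nu$ vertices can be detected in time $\tO(\nu^{g+2})$.
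\end{proposition}
\begin{proof}
Let the vertices be $1,\dots,\nu$. Take $L=6$, with one wire $u_i$ for each vertex $u$ and each layer $i$. Choose a prime $P$ with $6\nu+1<P\le12\nu+2$, and let $K=3$.

First reverse the order of the $6\nu$ wires by odd--even transposition sort. Any two wires are then neighbours at some index $j\le6\nu$. For each ordered pair $(u,v)$ of adjacent vertices and each $i\in\{1,3,5\}$, couple $u_i$ and $v_{i+1\bmod6}$ with weight $1/2$ at one such index. A wire has at most two neighbours at each index, so $\|E_j\|\le1$. Since $P$ is prime, these couplings give entries of size at least $2/P^2$ in every $F_y$.

Use at most $6\nu$ further rounds to make $u_i$ and $u_{i+1}$ neighbours for all $u$ and $i\in\{0,2,4\}$. Add one window \eqref{eq:window} with $D=\nu$. In it, $S_y$ has a unit entry at such a pair if $u$ is adjacent to $y$, and a zero entry otherwise. All this uses fewer than $Q=3P$ indices.

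For $y\le\nu$, the transversal cycles of $F_y=F_{P-y}$ correspond to the ordered triangles in the neighbourhood of $y$, and each has weight at least $P^{-6}$. The other $F_y$ have no transversal cycle. As in case (i) of Theorem~\ref{thm:lower}, a constant number of calls to (M) on a grid of side $8Q=O(\nu)$ decide whether such a triangle exists. The construction takes time $\tO(\nu^3)$.
\end{proof}

\section*{Conclusions}
A long Lanczos run on a bordered matrix does the work of many probing vectors. At high accuracy, for $\ell m\le n$ and $m$ a positive power of $n$, the cost $n\ell m$ of global Lanczos therefore cannot be improved polynomially unless the $k$-cycle hypothesis fails. For the full-size moments on grids, the best exponent of $m$ is at most $(d-1)(\omega-1)$, and under the hyperclique hypothesis it is at least $d-1$.

Three questions remain open. First, the precision used by the reductions grows as the saving $\epsilon$ decreases, so the results do not cover the moderate accuracies at which stochastic corrections are most useful. Second, Corollary~\ref{cor:optimal} concerns $T_m$ and oscillatory functions, and gives no bound for a single function such as $1/x$. Third, the bounds on grids leave a gap if $\omega>2$.

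\begin{thebibliography}{99}\small
\bibitem{ADVXXZ} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, \emph{More asymmetry yields faster matrix multiplication}, in Proc. SODA, 2025.
\bibitem{Alon} N. Alon, \emph{Testing subgraphs in large graphs}, Random Structures Algorithms, 21 (2002).
\bibitem{AYZ95} N. Alon, R. Yuster, and U. Zwick, \emph{Color-coding}, J. ACM, 42 (1995).
\bibitem{AYZ97} N. Alon, R. Yuster, and U. Zwick, \emph{Finding and counting given length cycles}, Algorithmica, 17 (1997).
\bibitem{Ancona} B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein, \emph{Algorithms and hardness for diameter in dynamic graphs}, in Proc. ICALP, 2019; arXiv:1811.12527.
\bibitem{Batcher} K. E. Batcher, \emph{Sorting networks and their applications}, in Proc. AFIPS Spring Joint Computer Conference, 1968.
\bibitem{Behrend} F. A. Behrend, \emph{On sets of integers which contain no three terms in arithmetical progression}, Proc. Natl. Acad. Sci. USA, 32 (1946).
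\bibitem{BRRS} M. Bellalij, L. Reichel, G. Rodriguez, and H. Sadok, \emph{Bounding matrix functionals via partial global block Lanczos decomposition}, Appl. Numer. Math., 94 (2015).
\bibitem{BACS} D. W. Berry, G. Ahokas, R. Cleve, and B. C. Sanders, \emph{Efficient quantum algorithms for simulating sparse Hamiltonians}, Comm. Math. Phys., 270 (2007).
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, \emph{Query lower bounds for log-concave sampling}, in Proc. FOCS, 2023.
\bibitem{dNE} T. de Neef and I. G. Enting, \emph{Series expansions from the finite lattice method}, J. Phys. A, 10 (1977).
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{Etter} S. Etter, \emph{Incomplete selected inversion for linear-scaling electronic structure calculations}, preprint, 2020.
\bibitem{FSS} A. Frommer, C. Schimmel, and M. Schweitzer, \emph{Analysis of probing techniques for sparse approximation and trace estimation of decaying matrix functions}, SIAM J. Matrix Anal. Appl., 42 (2021).
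\bibitem{George} A. George, \emph{Nested dissection of a regular finite element mesh}, SIAM J. Numer. Anal., 10 (1973).
\bibitem{KKR} J. Kempe, A. Kitaev, and O. Regev, \emph{The complexity of the local Hamiltonian problem}, SIAM J. Comput., 35 (2006).
\bibitem{Knuth} D. E. Knuth, \emph{The Art of Computer Programming, Vol.~3}, 2nd ed., Addison-Wesley, 1998.
\bibitem{LLYCE} L. Lin, J. Lu, L. Ying, R. Car, and W. E, \emph{Fast algorithm for extracting the diagonal of the inverse matrix with application to the electronic structure analysis of metallic systems}, Commun. Math. Sci., 7 (2009).
\bibitem{LVW} A. Lincoln, V. Vassilevska Williams, and R. Williams, \emph{Tight hardness for shortest cycles and paths in sparse graphs}, in Proc. SODA, 2018; arXiv:1712.08147.
\bibitem{LRT} R. J. Lipton, D. J. Rose, and R. E. Tarjan, \emph{Generalized nested dissection}, SIAM J. Numer. Anal., 16 (1979).
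\bibitem{MS} A. Montanaro and C. Shao, \emph{Quantum and classical query complexities of functions of matrices}, arXiv:2311.06999, 2023.
\bibitem{MNSUW} C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. P. Woodruff, \emph{Spectrum approximation beyond fast matrix multiplication: algorithms and hardness}, in Proc. ITCS, 2018; arXiv:1704.04163.
\bibitem{NP} J. Ne\v{s}et\v{r}il and S. Poljak, \emph{On the complexity of the subgraph problem}, Comment. Math. Univ. Carolin., 26 (1985).
\bibitem{OpenAI} OpenAI, \emph{An upper bound of 9/4 for the matrix multiplication exponent}, preprint, github.com/openai/math, 2026.
\bibitem{RSV} M. Rinelli, I. Simunec, and R. Vermeiren, \emph{Global Lanczos with stochastic error correction for trace estimation of matrix functions}, arXiv:2611.18864, 2026.
\bibitem{RS} I. Z. Ruzsa and E. Szemer\'edi, \emph{Triple systems with no six points carrying three triangles}, in Combinatorics (Keszthely, 1976), North-Holland, 1978.
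\bibitem{Trefethen} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}, extended ed., SIAM, 2019.
\bibitem{VC} P. Vrana and M. Christandl, \emph{Entanglement distillation from Greenberger--Horne--Zeilinger shares}, Comm. Math. Phys., 352 (2017).
\bibitem{KPM} A. Wei{\ss}e, G. Wellein, A. Alvermann, and H. Fehske, \emph{The kernel polynomial method}, Rev. Modern Phys., 78 (2006).
\bibitem{Wiedemann} D. H. Wiedemann, \emph{Solving sparse linear equations over finite fields}, IEEE Trans. Inform. Theory, 32 (1986).
\end{thebibliography}

\end{document}
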